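\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1.1in]{geometry}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eff}{\mathrm{eff}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\N}{\mathcal{N}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{A sharp kinship threshold for transformations of quantitative responses in association studies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For unrelated subjects, transforming a trait by its score function gives a locally most powerful association test. For related subjects, Liu and Wang (2025) suggested applying the same transformation and then fitting a mixed model. We determine how much this procedure can lose, and show that no transformation of individual responses has a better worst-case order. Our model has independent families of a fixed size, a Gaussian random effect with a nonsingular correlation matrix $K$, and independent errors from an arbitrary known law. Let $m$ be the minimum of $v^\top Kv$ over nonzero vectors whose nonzero entries have modulus at least one. Over traits with heritability at least $h^2$, the worst-case Pitman efficiency has exact order $\{h^2/\log(e/h^2)\}^{1-m}$. For a pair of relatives, it is therefore bounded away from zero exactly when their correlation is at most $1/2$, the value for siblings. Every pedigree without inbreeding or identical twins has $m=1$ under the additive polygenic model. For these pedigrees we also find the exact worst-case efficiency as the marginal Fisher information tends to zero. It is $2/3$ for sib pairs, $1/2$ for trios, and $1$ in the absence of first-degree relatives. The proofs rest on a sharp inequality between the joint and marginal Fisher information of a product measure smoothed by a correlated Gaussian.
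\end{abstract}

\noindent\textbf{Keywords:} Fisher information; Local alternative; Mixed model; Pitman efficiency; Sample relatedness.

\section{Introduction}

Transforming the response is a standard way to adapt Gaussian regression methods to non-Gaussian data. In genetic association studies, the usual choice is the inverse normal transformation (INT) \citep{mccaw}. For independent observations, the best choice for detecting weak signals is the score function of the error density, and this function can be estimated without asymptotic cost \citep{stone,bickel}. Entrywise score transformations play a similar role in the detection of low-rank signals \citep{perry}. \citet{liu} developed a version for biobank data, the locally powerful transformation (LPT), which is estimated once and then shared by all genes.

Biobanks contain relatives, who are commonly handled by a mixed model with a sparse relationship matrix \citep{jiang}. \citet{liu} leave optimality in this setting open. They suggest learning LPT from unrelated subjects, applying it to everyone, and running a mixed-model test, on the grounds that the dependence is weak. Warped mixed models \citep{fusi} have the same two-step form, but they assume that some transformation makes the responses jointly Gaussian. This generally fails when a non-Gaussian error is added to a polygenic effect. Two questions follow. How much can the suggested procedure lose? Can a better transformation recover the loss?

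We answer both for independent families of a fixed size, with a known error law and a nonsingular correlation matrix $K$ for the random effect. The answer depends on one number $m(K)\in(0,1]$. If $m(K)=1$, the procedure keeps a fraction of the optimal efficiency that does not depend on the error law. If $m(K)<1$, there are smooth symmetric error densities under which all transformations lose almost everything. We give matching upper and lower bounds in terms of heritability, including the logarithmic factor. First-degree relatives lie exactly on the boundary between the two cases. For pedigrees without inbreeding, we obtain the limiting worst-case constant, as the marginal information tends to zero, by counting pairs, trios and quartets.

The main tool is an upper bound on the Fisher information of a family in terms of that of one member. Known inequalities do not supply it. Superadditivity \citep{carlen} goes in the opposite direction. Monotonicity under convolution \citep{stam} bounds the joint information by that of a less smoothed marginal, which can be arbitrarily larger than the actual marginal information. \citet{barletta} bound the information of Gaussian mixtures from below through characteristic functions, and the test-function step in our examples is an inequality of the type in their Proposition~1. The examples also borrow from lattice theory the principle that short vectors control Gaussian smoothing of periodic measures \citep{micciancio}. What is new, to our knowledge, is the threshold itself and the proof that nearly periodic errors are least favorable among \emph{all} error laws.

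Section~\ref{sec:bg} describes the model and the tests. Section~\ref{sec:main} states the information inequality and the efficiency bounds, and Section~\ref{sec:ped} applies them to pedigrees. All proofs are in the supplementary materials that follow the discussion.

\section{Background}\label{sec:bg}

\subsection{The model and notations}

We observe $n$ independent families with $d\ge2$ members each. The response vector of family $k$ is
\begin{equation}\label{eq:model}
y_k=\beta g_k+u_k+\epsilon_k\in\R^d .
\end{equation}
The random effect $u_k$ is $N(0,K)$, where $K$ is a positive definite correlation matrix. The entries of $\epsilon_k$ are i.i.d.\ with an arbitrary law $F$. The observed vectors $g_k$ hold the centered genotypes at one variant, or the centered burden scores of a gene. They are i.i.d.\ and bounded, with mean zero and positive definite covariance $\Gamma$. The vectors $g_k,u_k,\epsilon_k$ are independent. In the additive polygenic model, $K$ is the relationship matrix and $\Gamma$ is proportional to $K$. We test $H_0:\beta=0$ against $\beta=b/\sqrt n$, $b>0$. Both $F$ and $K$ are known, so none of the loss studied below is due to estimation.

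Let $Y=U+\epsilon$ be one response vector under $H_0$. Write $\phi_B$ for the $N(0,B)$ density and $\phi=\phi_1$. The densities of $Y_1$ and $Y$ are $p=F*\phi$ and $p_K=F^{\otimes d}*\phi_K$. Their scores and Fisher informations are
\[
s=-p'/p,\qquad I=E\,s(Y_1)^2,\qquad S=-\nabla p_K/p_K,\qquad J=E\,S(Y)S(Y)^\top .
\]
For a vector $y$, $s(y)$ is evaluated entrywise. Differentiating under the integral gives
\begin{equation}\label{eq:tweedie}
s(Y_i)=E(U_i\mid Y_i),\qquad S(Y)=K^{-1}E(U\mid Y).
\end{equation}
Thus $I\in(0,1]$ is the fraction of the variance of a subject's random effect that can be predicted from the subject's own trait. We call $1/\Var(Y_1)$ the heritability, and write $\mathcal F(h^2)$ for the set of laws $F$ with heritability at least $h^2$. By the Cram\'er--Rao inequality, $I\ge h^2$ on $\mathcal F(h^2)$.

\subsection{Test statistics}

Consider the one-sided test based on the standardized sum $\sum_kt(g_k,y_k)$, where $t$ has finite positive null variance. Its efficacy is
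\[
\mathcal E(t)=\frac{[E\{t(g,Y)\,g^\top S(Y)\}]^2}{\Var\{t(g,Y)\}} .
\]
Since $p_K$ is positive and smooth with finite information, model~\eqref{eq:model} is locally asymptotically normal. With the appropriate sign of $t$, the limiting power at level $\alpha$ is $P\{N(0,1)>z_{1-\alpha}-b\,\mathcal E(t)^{1/2}\}$. The largest limiting power among all tests is attained by $t=g^\top S(y)$, whose efficacy is $\tr(\Gamma J)$ \citep[Chapters 7, 14 and 15]{vdv}. The Pitman efficiency of $t$ is $\mathcal E(t)/\tr(\Gamma J)$.

The mixed-model test on LPT-transformed responses, using their true covariance, corresponds to
\[
t_{\rm LPT}(g,y)=g^\top V^{-1}s(y),\qquad V=\Cov\{s(Y)\}.
\]
The matrix $V$ is invertible because $s$ is not constant and $p_K>0$. We denote the efficiency of this test by $\eff_{\rm LPT}(F)$. More generally, we call $t$ \emph{entrywise} if
\begin{equation}\label{eq:entry}
t(g,y)=\sum_{i=1}^d\psi_i(y_i;g)
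\end{equation}
with square-integrable summands. The functions $\psi_i$ may depend on $F$, on $K$, on the subject's position in the family, and on all genotypes in the family. The class includes every fixed transformation of finite variance followed by any linear weighting, in particular LPT and the population version of INT. Let $\eff_*(F)$ be the supremum of the efficiency over this class. Then $\eff_{\rm LPT}\le\eff_*\le1$.

\section{The limits of transformation}\label{sec:main}

\subsection{Why is one half critical?}

We begin with a heuristic. Suppose that the error density is broad and carries a ripple of frequency $R$. The random effect damps the ripple by $e^{-R^2/2}$, so one response has information of order $R^2e^{-R^2}$. For two relatives with correlation $\rho$, the difference $Y_1-Y_2$ also carries the ripple, and its random effect has variance $2(1-\rho)$. Its information is of order $R^2e^{-2(1-\rho)R^2}$. When $\rho>1/2$, the difference dominates, and its oscillation is not a sum of functions of $Y_1$ and $Y_2$.

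In a larger family, each subject can contribute any frequency of modulus at least $R$ without raising the order of the marginal information. This leads to the definitions
\[
\Omega=\{v\in\R^d\setminus\{0\}:\ v_i=0\text{ or }|v_i|\ge1\text{ for every }i\},\qquad
m=m(K)=\min_{v\in\Omega}v^\top Kv .
\]
The coordinate vectors $e_i$ belong to $\Omega$, so $0<m\le1$. Let $\V$ be the set of minimizers. It is finite, because $\Omega$ is a finite union of closed convex sets and the form is strictly convex.

\subsection{Joint and marginal information}

The first theorem shows that no error law behaves worse than the ripple. It needs no smoothness, moment or shape condition on $F$.

\begin{theorem}\label{thm:info}
Let $K$ be a positive definite correlation matrix.

(a) There is a constant $C$, depending only on $K$, such that for every law $F$,
\[
\|J\|\le C\,I^{m}\{\log(e/I)\}^{1-m}.
\]

(b) If $m=1$, then uniformly in $F$ as $I\to0$,
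\[
J\preceq\frac I2\sum_{v\in\V}vv^\top+o(I)\,\Id .
\]
\end{theorem}

The examples in Supplement~\ref{app:ex} attain the order in (a) as $I\to0$. They attain the constant in (b) when the minimizers have integer entries.

\subsection{The worst-case efficiency}

\begin{theorem}\label{thm:rate}
In model~\eqref{eq:model}, there are constants $c,C>0$, depending only on $K$ and $\Gamma$, such that for all $h^2\in(0,1)$,
\[
c\left\{\frac{h^2}{\log(e/h^2)}\right\}^{1-m}
\le\inf_{F\in\mathcal F(h^2)}\eff_{\rm LPT}(F)
\le\inf_{F\in\mathcal F(h^2)}\eff_*(F)
\le C\left\{\frac{h^2}{\log(e/h^2)}\right\}^{1-m}.
\]
The upper bound is witnessed by smooth, positive, symmetric error densities with sub-Gaussian tails. If $m=1$, then $\eff_{\rm LPT}(F)\ge c$ for every $F$, including laws of infinite variance.
\end{theorem}

Theorem~\ref{thm:rate} shows that the suggestion of \citet{liu} has the best worst-case order among all entrywise tests. When $m<1$, however, the whole class can be improved by an unbounded factor. In our example, the single statistic $t=(g^\top v)\sin(Rv^\top y)$ with $v\in\V$ achieves this improvement.

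\begin{corollary}\label{cor:pair}
For pairs with correlation $\rho\in[0,1)$, both worst-case efficiencies in Theorem~\ref{thm:rate} have order $\{h^2/\log(e/h^2)\}^{(2\rho-1)_+}$.
\end{corollary}

Indeed, $x^2+y^2-2\rho xy=(x-y)^2+2(1-\rho)xy$ has minimum $2(1-\rho)$ over $x,y\ge1$, so $m=\min\{1,2(1-\rho)\}$. When $m=1$, the limiting constant can also be identified.

\begin{theorem}\label{thm:const}
In model~\eqref{eq:model}, suppose that $m=1$ and $\V\subset\mathbb Z^d$. Then
\[
\lim_{\delta\downarrow0}\ \inf_{F:\,I\le\delta}\eff_{\rm LPT}(F)
=\lim_{\delta\downarrow0}\ \inf_{F:\,I\le\delta}\eff_*(F)
=\frac{2\tr\Gamma}{\sum_{v\in\V}v^\top\Gamma v}.
\]
If $\Gamma$ is proportional to $K$, this equals $2d/|\V|$.
\end{theorem}

\begin{remark}
Under the conditions of Theorem~\ref{thm:const}, $\V$ is the set of shortest nonzero vectors of the lattice with Gram matrix $K$. Hence $|\V|$ is the kissing number of that lattice.
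\end{remark}

\begin{remark}
The condition $m=1$ cannot be checked pair by pair. Let one subject have correlation $0.45$ with each of four mutually uncorrelated subjects. Then $K$ is positive definite, and $v=(1.8,-1,-1,-1,-1)^\top$ gives $v^\top Kv=0.76$.
\end{remark}

\section{Application to pedigrees}\label{sec:ped}

\subsection{Pedigrees without inbreeding}

Consider a finite pedigree in which each individual $i$ is either a founder or has two parents $i'$ and $i''$. We call it \emph{outbred} if $i'$ and $i''$ never have a common ancestor, where each individual counts as its own ancestor. The additive polygenic model \citep{henderson} is
\begin{equation}\label{eq:ped}
U_i=\xi_i\ \text{ for founders},\qquad U_i=\tfrac12(U_{i'}+U_{i''})+\xi_i\ \text{ otherwise}.
\end{equation}
The $\xi_i$ are independent centered Gaussians, with variance $1$ for founders and $1/2$ otherwise. In particular, there are no identical twins. Every $U_i$ has variance one. The observed family may be any $d$ members of the pedigree.

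\begin{theorem}\label{thm:ped}
Let $K$ be the relationship matrix of $d$ members of an outbred pedigree. Among these members, let $n_2$ count the parent--child and full-sib pairs, $n_3$ the trios of two parents and their child, and $n_4$ the quartets of two parents and two of their common children. Then $m=1$, $\V\subset\{-1,0,1\}^d$, and $|\V|=2(d+n_2+n_3+n_4)$. Consequently $\inf_F\eff_{\rm LPT}(F)>0$, and for $\Gamma$ proportional to $K$ the limits in Theorem~\ref{thm:const} equal
\[
\frac{d}{d+n_2+n_3+n_4}.
\]
\end{theorem}

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
Observed family & $|\V|$ & Limiting worst-case efficiency\\
\midrule
No first-degree pairs & $2d$ & $1$\\
Sib pair, or parent and child & $6$ & $2/3$\\
Two parents and one child & $12$ & $1/2$\\
$r$ full sibs & $r(r+1)$ & $2/(r+1)$\\
Two parents and $r$ children & $2(r+1)(r+2)$ & $1/(r+1)$\\
\bottomrule
\end{tabular}
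\caption{Worst-case efficiency as $I\to0$ in outbred pedigrees with $\Gamma$ proportional to $K$. The values are the same for LPT and for the best entrywise test.}
\end{table}

\subsection{Practical insights}

In outbred pedigrees with $I\to0$, only first-degree relatives cause a loss. These relatives have no margin, however. Suppose that a fraction $c_0\in(0,1)$ of the Gaussian variance of two sibs comes from a shared environment. Their correlation is then $(1+c_0)/2$. By Corollary~\ref{cor:pair}, the worst-case efficiency has order $\{h^2/\log(e/h^2)\}^{c_0}$, where $h^2$ now refers to the whole Gaussian component. Any positive amount of shared environment therefore removes the uniform guarantee.

\section{Discussion}

For unrelated subjects, the optimal test is a transformation followed by a Gaussian analysis. For families of a fixed size, this remains true up to a constant factor, uniformly in the error law, exactly when $m(K)=1$. When $m(K)<1$, a uniform guarantee requires nonlinear functions of several relatives' responses.

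These are worst-case results. The least favorable densities oscillate and have low heritability, and we do not claim that typical traits incur losses of this size. The constants depend on $K$, and we have not treated growing families, singular $K$, covariates or estimation of $F$. The exact constants in Theorem~\ref{thm:ped} concern $I\to0$. We do not know whether they are lower bounds for every $F$, for example whether $\eff_{\rm LPT}\ge2/3$ always holds for sib pairs.

\appendix
\section*{Supplementary materials}

The constants $c,C>0$ may change from line to line and depend only on $K$ and $\Gamma$. In Supplements~\ref{app:entry} and~\ref{app:info}, limits are taken as $I\to0$, uniformly in $F$. Let $\lambda\in(0,1]$ be the smallest eigenvalue of $K$, and let $\rho=\max_{i\ne j}|K_{ij}|<1$. The Fourier transform is $\hat\nu(\omega)=\int e^{-\mathrm i\omega^\top x}\nu(dx)$.

\section{The efficacy of entrywise tests}\label{app:entry}

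By \eqref{eq:tweedie}, $J\preceq K^{-1}$, and every moment of $S(Y)$ and $s(Y)$ is bounded uniformly in $F$. The vector $U-Ke_jU_j$ is independent of $Y_j$, so \eqref{eq:tweedie} also gives
\begin{equation}\label{eq:proj}
E\{S(Y)\mid Y_j\}=s(Y_j)e_j,\qquad E\,S(Y)s(Y)^\top=I\,\Id .
\end{equation}

\begin{lemma}\label{lem:entry}
For every $F$, $\eff_{\rm LPT}(F)\ge I/(d\|J\|)$. As $I\to0$, we have $V=I\{\Id+o(1)\}$, and both $\eff_{\rm LPT}(F)$ and $\eff_*(F)$ equal $\{1+o(1)\}I\tr\Gamma/\tr(\Gamma J)$.
\end{lemma}

\begin{proof}
By \eqref{eq:proj}, $\mathcal E(t_{\rm LPT})=I^2\tr(\Gamma V^{-1})$. The first claim follows from $V\preceq dI\,\Id$.

Let $\eta_k$ be the orthonormal Hermite polynomials, and put $b_k=\|E\{\eta_k(U_1)\mid Y_1\}\|_2\le1$. This conditional expectation is $(-1)^kp^{(k)}/(\sqrt{k!}\,p)$ evaluated at $Y_1$. We have $\|p'\|_1\le\sqrt I$, and Landau's inequality gives
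\[
\|p^{(k+1)}\|_1^2\le4\|p^{(k)}\|_1\|p^{(k+2)}\|_1\le4\|p^{(k)}\|_1\|\phi^{(k+2)}\|_1 .
\]
For each $k\ge1$, the conditional expectation therefore tends to zero in $L^1$. It is bounded in $L^4$, so $b_k\to0$. Conditioning on $U$ and applying Mehler's formula, we get for $i\ne j$ and centered functions $\psi_i,\psi_j$,
\begin{align*}
|E\psi_i(Y_i)\psi_j(Y_j)|&=\Big|\sum_{k\ge1}K_{ij}^k\,E\{\psi_i(Y_i)\eta_k(U_i)\}\,E\{\psi_j(Y_j)\eta_k(U_j)\}\Big|\\
&\le\|\psi_i(Y_i)\|_2\|\psi_j(Y_j)\|_2\sum_{k\ge1}\rho^kb_k^2 .
\end{align*}
The last sum is $o(1)$. This proves the claim about $V$, and hence $\mathcal E(t_{\rm LPT})=\{1+o(1)\}I\tr\Gamma$.

For $t$ of the form \eqref{eq:entry}, let $v_t=E\sum_i\Var(\psi_i\mid g)$. The same bound gives $\Var t\ge E\Var(t\mid g)\ge\{1-o(1)\}v_t$. By \eqref{eq:proj} and Cauchy--Schwarz,
\[
\{E(t\,g^\top S)\}^2=\Big[E\sum_ig_i\Cov\{\psi_i,s(Y_i)\mid g\}\Big]^2\le v_t\,I\tr\Gamma .
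\]
Thus $\mathcal E(t)\le\{1+o(1)\}I\tr\Gamma$, uniformly in $t$.
\end{proof}

\section{Proof of Theorem~\ref{thm:info}}\label{app:info}

Since $J\preceq K^{-1}$, we may assume that $I$ is small. Define $R>1$ and $\sigma$ by
\[
I=2R^2e^{-R^2},\qquad\sigma=R^2 .
\]
Let $\Lambda(y)=p_K(y)/\prod_ip(y_i)$ and $W=S-s=-\nabla\log\Lambda$. By \eqref{eq:proj} and Lemma~\ref{lem:entry},
\begin{equation}\label{eq:JW}
J=2I\,\Id-V+E\,W(Y)W(Y)^\top=I\{\Id+o(1)\}+E\,W(Y)W(Y)^\top .
\end{equation}
To bound the last term, we compare $F$ with a multiple of Lebesgue measure on windows of width $\sigma$. We collect the Fourier transforms of the differences in one spectral measure, and then estimate a Laplace integral against its tensor powers.

\subsection{Local flatness}

Put $r=\sqrt p$, so that $\int r'^2=I/4$. For $a\in\R$, define
\[
\delta(a)^2=\frac{\sigma}{p(a)}\int r'(a+x)^2e^{-|x|/\sigma}dx,\qquad
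\mu_a(dx)=\frac{F(a+dx)}{p(a)}-dx,
\]
and $q_a=\mu_a*\phi=p(a+\cdot)/p(a)-1$. Fubini's theorem and Cauchy--Schwarz give
\begin{equation}\label{eq:delta}
\int\delta(a)^2p(a)\,da=\frac{\sigma^2I}2,\qquad
\Big|\frac{r(a+x)}{r(a)}-1\Big|\le\delta(a)e^{|x|/(2\sigma)} .
\end{equation}
Also $F([y,y+1])\le p(y)/\phi(1)$. Hence, whenever $\delta(a)\le1$,
\begin{equation}\label{eq:q}
|q_a(x)|\le3\delta(a)e^{|x|/\sigma},\qquad
|\mu_a|([x,x+1])\le C\{1+\delta(a)e^{|x|/\sigma}\}.
\end{equation}
Flatness persists at a finer scale. If $\delta(a)\le1$, then
\begin{equation}\label{eq:fine}
|\mu_a*\phi_{\lambda/2}(x)|\le C\delta(a)^ce^{|x|/\sigma}.
\end{equation}
To see this, note that $t\mapsto e^{-|x|/\sigma}\mu_a*\phi_t(x)$ is holomorphic for $\operatorname{Re}t>0$. By \eqref{eq:q}, its modulus is at most $C$ on the rectangle $[\lambda/4,3]\times[-1,1]$, and at most $C\delta(a)$ on the segment $[1,2]$. The two-constants theorem \citep[Section 4.3]{ransford} gives \eqref{eq:fine}, with $c$ the harmonic measure of the segment seen from $\lambda/2$ in the slit rectangle.

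\begin{lemma}\label{lem:good}
There is a set $\mathcal G\subset\R^d$ on which $|\Lambda-1|+|W|\le CI^c$, and such that $E\{|W(Y)|^2;\,Y\notin\mathcal G\}\le CI^{1+c}$.
\end{lemma}

\begin{proof}
Let $\gamma=(1-\rho)/8$, and call $a$ rough if $\delta(a)>I^\gamma$. By \eqref{eq:delta}, $P(Y_i\text{ rough})\le\sigma^2I^{1-2\gamma}$. We use Gaussian hypercontractivity \citep{nelson} in the form $E f(U_i)f(U_j)\le\|f(U_1)\|_{1+\rho}^2$ for $i\ne j$. With $f(u)=P(u+\epsilon_1\text{ rough})\in[0,1]$, it gives
\[
P(Y_i\text{ and }Y_j\text{ rough})\le(\sigma^2I^{1-2\gamma})^{2/(1+\rho)}\le CI^{1+c},
\]
because $2(1-2\gamma)>1+\rho$.

Now fix $y$ and $j$ such that no $y_i$ with $i\ne j$ is rough. Given $U_j=u$, the other coordinates of $U$ are $N(\kappa u,B)$, where $\kappa=(K_{ij})_{i\ne j}$ and $B\succeq\lambda\Id$. Set
\[
G=\Big\{\bigotimes_{i\ne j}(dx+\mu_{y_i})\Big\}*\phi_B
=\Big\{\bigotimes_{i\ne j}(1+\mu_{y_i}*\phi_{\lambda/2})\Big\}*\phi_{B-\lambda\Id/2}.
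\]
By \eqref{eq:fine}, there is $c_1>0$ with $|G(x)-1|+|\nabla G(x)|\le CI^{c_1}e^{\|x\|_1/\sigma}$. In the same way, $|s(y_i)|=|q_{y_i}'(0)|\le CI^{c_1}$ for $i\ne j$. We have
\[
\frac{p_K(y)}{\prod_{i\ne j}p(y_i)}=\int\phi(y_j-x)\,G\{-\kappa(y_j-x)\}\,F(dx).
\]
The corresponding formula for $\nabla p_K(y)$ has integrand $\phi'Ge_j+\phi\,O(|\nabla G|)$, with the same arguments. Put $H(a)=E(e^{|U_1|}\mid Y_1=a)$. For $\sigma\ge2d$ we obtain
\[
|\Lambda(y)-1|+\Big|\frac{\nabla p_K(y)}{\prod_ip(y_i)}+s(y_j)e_j\Big|\le CI^{c_1}H(y_j).
\]
Since $|s|\le H$, this gives $|\Lambda(y)-1|+|W(y)|\le CI^{c_1/3}$ whenever $H(y_j)\le I^{-c_1/3}$.

Let $\mathcal G$ be the set of $y$ with at most one rough coordinate and with $\max_iH(y_i)\le I^{-c_1/3}$. Every moment of $H(Y_1)$ is uniformly bounded, so $P(Y\notin\mathcal G)\le CI^{1+c}$. H\"older's inequality with a sufficiently high moment of $W(Y)$ finishes the proof.
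\end{proof}

\subsection{A spectral measure}

Let $w(x)=e^{-x^2/(2\sigma^2)}$, so that $\|w\|_2^2=\sqrt\pi\sigma$. Put $\A=\{a:\delta(a)\le1/R\}$ and $\nu_a=w\mu_a$. Define two symmetric measures on $\R$ by
\[
M(d\omega)=\frac{d\omega}{2\pi\|w\|_2^2}\int_\A|\hat\nu_a(\omega)|^2p(a)\,da,\qquad
M_0(d\omega)=\frac{|\hat w(\omega)|^2\,d\omega}{2\pi\|w\|_2^2}.
\]
The second is the law $N\{0,1/(2\sigma^2)\}$.

We need an identity that moves the window through a convolution. Let $0\prec B\prec\sigma^2\Id$ be a $k\times k$ matrix, and put $L=(\Id-B/\sigma^2)^{-1}$. For a signed measure $\mu$ on $\R^k$ of at most exponential growth, completing the square gives
\begin{equation}\label{eq:window}
\begin{split}
\mu*\phi_B(x)&=\Xi(x)(\det L)^{1/2}\{(w^{\otimes k}\mu)*\phi_{LB}\}(Lx),\\
\Xi(x)&=\exp\{x^\top(\sigma^2\Id-B)^{-1}x/2\}.
\end{split}
\end{equation}

\begin{lemma}\label{lem:M}
For fixed $b\in(0,1]$ and $\ell>0$,
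\begin{align}
\sup_tM([t,t+1])&\le C,\label{M1}\\
\int_{|\omega|\le2R}e^{-\omega^2}dM&\le CR^6e^{-R^2},\label{M2}\\
\int_{1\le|\omega|\le2R}\omega^2e^{-\omega^2}dM&\le\{1+o(1)\}I,\label{M3}\\
\int(1+\omega^2)e^{-b\omega^2}dM&\le C_bR^8e^{-bR^2},\label{M4}\\
\sup_{|t|\ge R}M([t-\ell,t+\ell])&\le1+o(1).\label{M5}
\end{align}
\end{lemma}

\begin{proof}
For functions $f_a$ on $\R$, write $[f_a]^2=\|w\|_2^{-2}\int_\A\|f_a\|_2^2\,p(a)\,da$. By Plancherel's theorem,
\begin{equation}\label{eq:planch}
\int e^{-b(\omega-t)^2}dM=[(e^{-\mathrm itx}\nu_a)*\phi_b]^2 .
\end{equation}
By \eqref{eq:q}, $|\nu_a|([j,j+1])\le Ce^{-j^2/(4\sigma^2)}$ for $a\in\A$. Hence $\||\nu_a|*\phi\|_2^2\le C\sigma$, and \eqref{eq:planch} with $b=1$ gives \eqref{M1}.

Apply \eqref{eq:window} with $k=1$ and $B=1$, and put $w_1=1/\Xi\le w$. Then $q_aw_1$ is an $L^2$-preserving dilation of $\nu_a*\phi_L$ by the factor $L=\sigma^2/(\sigma^2-1)>1$. If $P_1$ is the projection onto frequencies of modulus at least one, it follows that
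\[
\int e^{-L\omega^2}dM=[q_aw_1]^2,\qquad
\int_{|\omega|\ge1}\omega^2e^{-L\omega^2}dM\le[P_1(q_aw_1)']^2 .
\]
For $|\omega|\le2R$ we have $e^{-L\omega^2}=\{1+o(1)\}e^{-\omega^2}$. Note that $p(a)q_a'(x)^2=(p'^2/p)(a+x)\{1+q_a(x)\}$. Together with \eqref{eq:delta} and \eqref{eq:q}, this gives
\[
\int_\A q_a(x)^2p(a)\,da\le C\sigma^2Ie^{2|x|/\sigma},\qquad
\int_\A q_a'(x)^2p(a)\,da\le I(1+3e^{|x|/\sigma}/R).
\]
Integrating over $x$, we find
\[
[q_aw_1]^2\le C\sigma^2I,\qquad[q_a'w_1]^2\le\{1+o(1)\}I,\qquad[(q_aw_1')']^2\le CI/\sigma^2 .
\]
The first bound gives \eqref{M2}. The other two give \eqref{M3}, since $[P_1(q_aw_1')]\le[(q_aw_1')']$. For \eqref{M4}, use \eqref{M2} on $|\omega|\le R$ and \eqref{M1} elsewhere.

Finally, $\nu_a+w\,dx$ is a positive measure. Therefore
\[
|(e^{-\mathrm itx}\nu_a)*\phi_b|\le w*\phi_b+|\nu_a*\phi_b|+|(e^{-\mathrm itx}w)*\phi_b| .
\]
In the norm $[\,\cdot\,]$, the first term is at most one and the second is $o(1)$ by \eqref{M4}. The square of the third is at most $\int e^{-b(\omega-t)^2}dM_0$, which is $o(1)$ uniformly for $|t|\ge R$. By \eqref{eq:planch}, $M([t-\ell,t+\ell])\le e^{b\ell^2}\{1+o(1)\}$. Letting $b\downarrow0$ proves \eqref{M5}.
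\end{proof}

\subsection{The Laplace estimate}

Fix $T\subset\{1,\dots,d\}$ with $|T|\ge2$, and let $\V_T$ be the set of $v\in\V$ with support $T$. Define a measure on $\R^d$ and a family of boxes by
\[
\Pi_T(d\omega)=e^{mR^2-\omega^\top K\omega}\prod_{i\in T}M(d\omega_i)\prod_{i\notin T}M_0(d\omega_i),\qquad
Q_v(\ell)=\{\omega:\|\omega-Rv\|_\infty\le\ell\}.
\]

\begin{lemma}\label{lem:laplace}
(a) The integral $\int(1+|\omega/R|^2)\,d\Pi_T$ is at most $C$. Its part outside $\bigcup_{v\in\V_T}Q_v(\ell)$ tends to zero when first $I\to0$ and then $\ell\to\infty$.

(b) If $m=1$, then $\Pi_T\{Q_v(\ell)\}\le1+o(1)$ for every $v\in\V_T$ and fixed $\ell$.
\end{lemma}

\begin{proof}
Regard $\R^T$ as a subspace of $\R^d$, and define on it
\[
\Phi(x)=x^\top Kx+\sum_{i\in T}(1-x_i^2)_+ .
\]
Since $K_{ii}=1$, $\Phi$ is affine in $x_i$ on $[-1,1]$. Each coordinate in $(-1,1)$ can thus be moved to an endpoint without increasing $\Phi$, which shows that $\Phi\ge m$. Using a second index $j\in T$, we also have
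\begin{equation}\label{eq:zero}
\Phi(x)\ge1+\lambda x_j^2+(1-x_j^2)_+\ge1+\lambda\qquad\text{if }x_i=0\text{ for some }i\in T.
\end{equation}
If $\Phi(x)=m$ and $|x_i|<1$, the affine function of $x_i$ would be constant, contradicting \eqref{eq:zero}. Hence $\Phi=m$ exactly on $\V_T$.

Let $x$ be close to $v\in\V_T$. If $|x_i|<1$, then $|v_i|=1$. The affine function is at least $1+\lambda$ at $0$ and at most $1+\lambda/2$ at $v_i$, so replacing $x_i$ by $v_i$ lowers $\Phi$ by at least $\lambda|x_i-v_i|/2$. After all such replacements we reach a point $x'$ in the convex piece of $\Omega$ that contains $v$, and there $\Phi(x')\ge m+\lambda|x'-v|^2$. It follows that $\Phi(x)\ge m+c|x-v|^2$ on a small neighborhood of $v$. Outside these neighborhoods, compactness and $\Phi\ge\lambda|x|^2$ give $\Phi(x)\ge m+c(1+|x|^2)$.

Write $\omega=Rx+\zeta$, with $x\in\R^T$ and $\zeta$ supported off $T$. Since $\|K\|\le d$,
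\begin{equation}\label{eq:cross}
\omega^\top K\omega\ge R^2x^\top Kx-d^2|x|^2/R-R^3|\zeta|^2 .
\end{equation}
Put $\tilde M(dt)=e^{(R^2-t^2)_+}M(dt)$ and $\tilde M_0(dt)=e^{R^3t^2}M_0(dt)$. Then
\[
\Pi_T(d\omega)\le\exp\big[-R^2\{\Phi(x)-m\}+d^2|x|^2/R\big]\prod_{i\in T}\tilde M(d\omega_i)\prod_{i\notin T}\tilde M_0(d\omega_i).
\]
The measure $\tilde M_0$ is $1+o(1)$ times a centered Gaussian law of variance $o(1)$. By \eqref{M1}--\eqref{M3}, $\tilde M$ gives mass at most $CR^6$ to every unit interval, and at most $C$ to unit intervals in $\{|t|\ge R/2\}$. Now sum over unit cubes. The region where $x$ is outside the neighborhoods contributes $O(R^Ce^{-cR^2})$. In the neighborhood of $v$, we have $|\omega_i|\ge3R/4$ for $i\in T$, and the exponential factor is at most $Ce^{-c|Rx-Rv|^2}$. This proves (a).

For (b), put $\theta_i=\operatorname{sign}(v_i)(Kv)_i$ for $i\in T$. By optimality of $v$, $\theta_i\ge0$, with $\theta_i=0$ if $|v_i|>1$. If $|v_i|=1$, then \eqref{eq:zero} at $v-v_ie_i$ gives $3-2\theta_i\ge1+\lambda$, so $\theta_i<1$. On $Q_v(\ell)$, convexity gives
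\[
R^2x^\top Kx\ge R^2+2R\sum_{i\in T}\theta_i(|\omega_i|-R|v_i|).
\]
By \eqref{eq:cross} and the symmetry of $M$, it suffices to show, for each $i\in T$, that
\[
\int_{-\ell}^{\ell}e^{-2R\theta_iu}M(R|v_i|+du)\le1+o(1).
\]
For $\theta_i=0$ this is \eqref{M5}. Otherwise $|v_i|=1$ and $0<\theta_i<1$. Uniformly for $|u|\le\ell$, we then have
\[
e^{-2R\theta_iu}\le\{1+o(1)\}\{\theta_ie^{-2Ru-u^2}+1-\theta_i\}.
\]
For $|u|\le R^{-1/2}$ this is the weighted arithmetic--geometric mean inequality. For other $u$, the left side is negligible compared with one of the two terms on the right. By symmetry and \eqref{M3}, $\int_{-\ell}^\ell e^{-2Ru-u^2}M(R+du)\le1+o(1)$. Together with \eqref{M5}, this proves (b).
\end{proof}

\subsection{Completion of the proof}

\emph{Step 1: random windows.} Let $X_1,\dots,X_d$ be i.i.d., independent of $Y$, with the centered Gaussian density $\chi$ of variance $\sigma^2(1-1/R)/2$. Put $A=Y-X$ and $\Delta_i=\delta(A_i)e^{|X_i|/\sigma}$. By \eqref{eq:delta}, the density of $(A_i,X_i)$ satisfies
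\[
p(a+x)\chi(x)\le p(a)\{1+\delta(a)e^{|x|/\sigma}\}^2\chi(x).
\]
On $\{\Delta_i>1/R\}$ we have $1+\Delta_i\le2R\Delta_i$. Using \eqref{eq:delta} again, $P(\Delta_i>1/R)\le CR^6I$. Let $\mathcal B$ be the event that $Y\in\mathcal G$ and $\max_i\Delta_i\le1/R$. Lemma~\ref{lem:good} gives
\begin{equation}\label{eq:off}
E\{|W(Y)|^2;\,\mathcal B^c\}=o(I).
\end{equation}
On $\mathcal B$ we have $A\in\A^d$. Moreover, \eqref{eq:q} gives $|q_{A_i}(X_i)|\le3/R$ and $|q_{A_i}'(X_i)|=|\mu_{A_i}*\phi'(X_i)|\le C$ there. Thus $|s(Y)|\le C$ on $\mathcal B$.

\emph{Step 2: the interaction terms.} For $a\in\A^d$ and $B\in\{K,\Id\}$, set
\[
\Theta_a(dx)=\sum_{|T|\ge2}\prod_{i\in T}\mu_{a_i}(dx_i)\prod_{i\notin T}dx_i,\qquad
D^B=\Theta_a*\phi_B,\qquad D=D^K-D^{\Id}.
\]
Both matrices have unit diagonal, so
\begin{align*}
N(x)&:=\frac{p_K(a+x)}{\prod_ip(a_i)}=1+\sum_iq_{a_i}(x_i)+D^K(x),\\
N_0(x)&:=\prod_i\frac{p(a_i+x_i)}{p(a_i)}=1+\sum_iq_{a_i}(x_i)+D^{\Id}(x).
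\end{align*}
At $y=a+x$ we have $\Lambda=N/N_0$, and hence $W=-(\nabla D+sD)/N$. On $\mathcal B$, $N=\Lambda N_0=1+o(1)$. The density of $(A,X)$ is $N\prod_ip(a_i)\chi(x_i)$. Let $\|\cdot\|_*$ be the $L^2$ norm on $\A^d\times\R^d$ with weight $\prod_ip(a_i)\chi(x_i)$. For every unit vector $z$, \eqref{eq:off} now gives
\begin{equation}\label{eq:WD}
E\{z^\top W(Y)\}^2\le\{1+o(1)\}\big(\|z^\top\nabla D\|_*+C\|D\|_*\big)^2+o(I).
\end{equation}

\emph{Step 3: Plancherel's theorem.} Define
\[
\N_B(d\omega)=\frac{e^{-\omega^\top B\omega}\,d\omega}{(2\pi\|w\|_2^2)^d}
\int_{\A^d}\Big|\sum_{|T|\ge2}\prod_{i\in T}\hat\nu_{a_i}(\omega_i)\prod_{i\notin T}\hat w(\omega_i)\Big|^2\prod_ip(a_i)\,da .
\]
The sum is the Fourier transform of $w^{\otimes d}\Theta_a$. Apply \eqref{eq:window} to $\Theta_a$. By the choice of $\chi$,
\[
\Xi(x)^2\prod_i\chi(x_i)\le\{1+o(1)\}\|w\|_2^{-2d}e^{-|x|^2/(2R\sigma^2)} .
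\]
Since $|\nabla\Xi|\le2|x|\Xi/\sigma^2$, we also have $|\nabla\Xi|^2\prod_i\chi(x_i)=o(\|w\|_2^{-2d})$ uniformly in $x$. As $L\to\Id$ and $LB\succeq B$, a change of variables and Plancherel's theorem yield
\begin{equation}\label{eq:DN}
\begin{split}
\|D^B\|_*^2&\le C\N_B(\R^d),\\
\|z^\top\nabla D^B\|_*^2&\le\int(z^\top\omega)^2d\N_B+o(1)\int(1+|\omega|^2)\,d\N_B .
\end{split}
\end{equation}

\emph{Step 4: evaluation.} Each summand has at least two factors $\hat\nu$. Thus \eqref{M4} gives
\[
\int(1+|\omega|^2)\,d\N_{\Id}\le CR^{16}e^{-2R^2}=o(I).
\]
For $B=K$, the summand indexed by $T$ would by itself give a measure at most $e^{-mR^2}\Pi_T$. Hence $\N_K\le2^de^{-mR^2}\sum_T\Pi_T$. By Lemma~\ref{lem:laplace}(a),
\[
\N_K(\R^d)\le Ce^{-mR^2},\qquad\int|\omega|^2d\N_K\le CR^2e^{-mR^2}.
\]
With \eqref{eq:JW}, \eqref{eq:WD} and \eqref{eq:DN}, this gives $\|J\|\le CR^2e^{-mR^2}\le CI^mR^{2(1-m)}$. Since $R^2\sim\log(1/I)$, part (a) follows.

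Suppose now that $m=1$. For fixed $\ell$ and large $R$, the boxes $Q_v(\ell)$ are disjoint. The triangle inequality in $L^2$ gives
\[
\big[e^{R^2}\N_K\{Q_v(\ell)\}\big]^{1/2}\le\sum_T\big[\Pi_T\{Q_v(\ell)\}\big]^{1/2}.
\]
Let $I\to0$ and then $\ell\to\infty$. By Lemma~\ref{lem:laplace}, the term in which $T$ is the support of $v$ contributes at most one. The other terms, and the region outside all boxes, contribute nothing. Therefore, uniformly in $z$,
\[
\int(z^\top\omega)^2d\N_K\le R^2e^{-R^2}\Big\{\sum_{|T|\ge2}\sum_{v\in\V_T}(z^\top v)^2+o(1)\Big\}.
\]
By \eqref{eq:WD} and \eqref{eq:DN}, the same bound holds for $E\{z^\top W(Y)\}^2$. The remaining elements of $\V$ are the vectors $\pm e_i$, whose matrices $vv^\top$ sum to $2\,\Id$. Since $R^2e^{-R^2}=I/2$, part (b) follows from \eqref{eq:JW}. \qed

\section{Proofs of Theorems~\ref{thm:rate} and~\ref{thm:const}}\label{app:ex}

\subsection{Lower bounds on the efficiency}

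Lemma~\ref{lem:entry} and Theorem~\ref{thm:info}(a) give $\eff_{\rm LPT}(F)\ge c\{I/\log(e/I)\}^{1-m}$ for every $F$. The right side is nondecreasing in $I$, and $I\ge h^2$ on $\mathcal F(h^2)$. This proves the lower bounds in Theorem~\ref{thm:rate}. Likewise, Lemma~\ref{lem:entry} and Theorem~\ref{thm:info}(b) show that both limits in Theorem~\ref{thm:const} are at least the stated value.

\subsection{The least favorable densities}

From here on, $R$ is a free parameter tending to infinity. Consider
\[
f(x)=Z^{-1}\phi_\tau(x)\sum_ja_je^{\mathrm iRjx},\qquad Z=\sum_ja_je^{-\tau R^2j^2/2}.
\]
The index $j$ runs over a symmetric set of real numbers whose nonzero elements have modulus at least one. In both examples below, $a_0=1$, $a_j=a_{-j}\in[0,1]$, the trigonometric sum is positive and bounded, $R^2/\tau\to0$, and $Z\to1$. So $f$ is a smooth, positive, symmetric density with sub-Gaussian tails. Its characteristic function is $\hat f(\omega)=Z^{-1}\sum_ja_je^{-\tau(\omega-Rj)^2/2}$, which gives
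\begin{equation}\label{eq:f}
\hat f(Rj)\ge a_j/Z,\qquad\Var(\epsilon_1)=-\hat f''(0)\le\tau .
\end{equation}
With $\kappa=\tau/(\tau+1)$, Gaussian conditioning gives $p=Z^{-1}\phi_{\tau+1}Q$, where
\begin{equation}\label{eq:Q}
Q(y)=\sum_ja_je^{-\kappa R^2j^2/2}e^{\mathrm i\kappa Rjy},\qquad s(y)=\frac y{\tau+1}-\frac{Q'(y)}{Q(y)} .
\end{equation}
Note that $\kappa R^2=R^2+o(1)$. For $v\in\V$, let $t_v(g,y)=(g^\top v)\sin(Rv^\top y)$. Integration by parts gives
\begin{equation}\label{eq:tv}
E(t_v\,g^\top S)=R\,(v^\top\Gamma v)\,E\cos(Rv^\top Y)=R\,(v^\top\Gamma v)\,e^{-mR^2/2}\prod_i\hat f(Rv_i).
\end{equation}

\emph{The upper bound in Theorem~\ref{thm:rate}.} If $m=1$, or if $h^2$ is bounded away from zero, any centered Gaussian density in $\mathcal F(h^2)$ will do, because $\eff_*\le1$. So let $m<1$ and $h^2\to0$. Choose $\tau=h^{-2}-1$, and $R>1$ with $R^2e^{-R^2}=h^2$. Fix $v\in\V$, and set $a_{\pm j}=1/(4d)$ for each distinct nonzero value $j$ of $|v_i|$. The trigonometric sum is then at least $1/2$, and $F\in\mathcal F(h^2)$ by \eqref{eq:f}.

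In \eqref{eq:Q} we have $Q=1+o(1)$ and $|Q'|\le CRe^{-R^2/2}$, uniformly in $y$. Also $E\{Y_1/(\tau+1)\}^2\le h^2$. Thus $h^2\le I\le Ch^2$. On the other hand, \eqref{eq:f}, \eqref{eq:tv} and $\Var t_v\le v^\top\Gamma v$ give
\[
\tr(\Gamma J)\ge\mathcal E(t_v)\ge cR^2e^{-mR^2}=c\,h^{2m}R^{2(1-m)} .
\]
By Lemma~\ref{lem:entry}, $\eff_*(F)\le C(h^2/R^2)^{1-m}$. Since $R^2\sim\log(1/h^2)$, Theorem~\ref{thm:rate} follows. \qed

\medskip
\emph{The upper bound in Theorem~\ref{thm:const}.} Choose $\tau=e^{2R^2}$ and $a_j=e^{-j^2/R}$ for $j\in\mathbb Z$. The trigonometric sum is positive by Poisson summation. Uniformly in $y$,
\[
Q(y)=1+o(1),\qquad-Q'(y)=2Re^{-R^2/2}\{\sin(\kappa Ry)+o(1)\}.
\]
For every $\omega$ we have $|Ee^{\mathrm i\omega^\top Y}|\le e^{-\lambda|\omega|^2/2}$. Hence $E\sin^2(\kappa RY_1)\to1/2$, and \eqref{eq:Q} gives $I=\{2+o(1)\}R^2e^{-R^2}$.

Let $t=\sum_{v\in\V}t_v$. We have $t_{-v}=t_v$. The same bound on the characteristic function gives $Et_v^2\to v^\top\Gamma v/2$, and $Et_vt_{v'}\to0$ for $v'\ne\pm v$. So $\Var t\to\sum_vv^\top\Gamma v$. Because $\V\subset\mathbb Z^d$, \eqref{eq:f} shows that $\hat f(Rv_i)\to1$. By \eqref{eq:tv},
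\[
\tr(\Gamma J)\ge\mathcal E(t)=\{1+o(1)\}\frac I2\sum_{v\in\V}v^\top\Gamma v .
\]
Lemma~\ref{lem:entry} now gives the matching upper bound. If $\Gamma$ is proportional to $K$, then $\tr K=d$ and $v^\top Kv=1$ reduce the constant to $2d/|\V|$. \qed

\section{Proof of Theorem~\ref{thm:ped}}

It suffices to classify the vectors $v\in\Omega$ with $v^\top Kv\le1$ for the whole pedigree, and then to keep those supported on the observed members. Put $Z=\sum_iv_iU_i$. We show by induction on the size of the support that $\Var Z\ge1$, and we identify the cases of equality. The $U_i$ are linearly independent by \eqref{eq:ped}, so $Z$ determines $v$.

Call a member of the support terminal if none of its proper descendants is in the support. If $i$ is terminal, the coefficient of $\xi_i$ in $Z$ is $v_i$.

\emph{Case 1: some terminal member $i$ is a founder.} Then $\Var Z\ge v_i^2\ge1$. Equality requires $Z=\pm\xi_i$, that is, $v=\pm e_i$.

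\emph{Case 2: there are two terminal non-founders $i$ and $j$.} Then $\Var Z\ge(v_i^2+v_j^2)/2\ge1$. Equality requires $Z=\pm\xi_i\pm\xi_j$. Neither of $i,j$ is a parent of the other. By \eqref{eq:ped}, a parent of exactly one of them would have coefficient $\pm1/2$ in $v$, which $\Omega$ excludes. So $i$ and $j$ are full sibs, and
\[
v=\pm(e_i-e_j)\quad\text{or}\quad v=\pm(e_i+e_j-e_{i'}-e_{i''}).
\]

\emph{Case 3: the only terminal member $i$ is a non-founder.} The rest of the support consists of ancestors of $i'$ or of $i''$. These two sets of ancestors are disjoint. Let $Z'$ and $Z''$ be their contributions to $Z$. By independence,
\[
\Var Z=v_i^2/2+\|Z'+v_iU_{i'}/2\|_2^2+\|Z''+v_iU_{i''}/2\|_2^2 .
\]
Put $x=|v_i|\ge1$. If $x>\sqrt2$, then $\Var Z>1$, so assume $x\le\sqrt2$. By induction, either $Z'=0$ or $\|Z'\|_2\ge1$. Hence $\|Z'+v_iU_{i'}/2\|_2\ge\min(x/2,1-x/2)=1-x/2$, and likewise for $Z''$. Therefore
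\[
\Var Z\ge x^2/2+2(1-x/2)^2=1+(x-1)^2\ge1 .
\]
Equality requires $x=1$. By the equality case of the triangle inequality, it also requires $Z'\in\{0,-v_iU_{i'}\}$ and $Z''\in\{0,-v_iU_{i''}\}$. Thus $\pm v$ is one of $e_i$, $e_i-e_{i'}$, $e_i-e_{i''}$ and $e_i-e_{i'}-e_{i''}$.

Conversely, every vector listed in the three cases has $\Var Z=1$ by \eqref{eq:ped}. Up to sign, there is exactly one for each member, each first-degree pair, each trio and each quartet. The remaining claims follow from Theorems~\ref{thm:rate} and~\ref{thm:const}. \qed

\end{document}
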